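\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\FP}{\mathsf{FP}}
\newcommand{\TP}{\mathsf{TP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{The exact price of choosing the cutoff\\ in multiple comparison procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that among $m$ tests a true discovery earns $1$ and a false discovery costs a fixed $\lambda\ge1$. We compare a procedure with the best p-value cutoff in hindsight, chosen by someone who knows which hypotheses are true. This benchmark is at least as good as every step-up procedure, whatever its error rate and level. We assume that the null p-values are independent, uniform and independent of the others. There are at most $k\le m/3$ alternatives, whose p-values have an arbitrary joint law. If $k\to\infty$ and $k=o(m^{2/3})$, the minimax regret is asymptotic to $\sqrt{2(1+\lambda)k/\pi}$, and it is attained by a randomized procedure that does not know $k$. If $k/m^{2/3}\to\infty$, it is asymptotic to $m\psi(k/m)$ for an explicit function $\psi$. By contrast, every step-up procedure with preset critical values has worst-case regret at least $(2-\sqrt3)k$. The first formula comes from a general result on finite families of rules with small thresholds: if enough alternatives are allowed, the minimax regret is $\sqrt{\lambda(1+\lambda)}$ times the Gaussian width of the family, up to an explicit remainder.
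\end{abstract}

\section{Introduction}
A multiple comparison procedure (MCP) applied to $m$ hypotheses makes $\TP$ true and $\FP$ false rejections. Its user must first select an error rate and a level, and thereby decides where the ordered list of p-values will be cut. \citet{Meskaldji2013} proposed to judge this selection by the loss $\lambda\E[\FP]-\E[\TP]$, where $\lambda\geq1$ is the price of a false discovery. They studied the step-up procedures with critical values $\alpha s(i)/m$, which range from the Bonferroni procedure to that of \citet{BH1995} as the scaling function $s$ varies. In their Gaussian examples the best scaling depends on the number and the size of the effects, which are unknown.

This leaves a basic question. Without a model for the alternatives, how close can a procedure come to the best choice, and which procedure comes closest? We give ``best choice'' its strongest meaning: the cutoff that turns out to be best on the data at hand once the truth is revealed. The expected shortfall from this benchmark is the regret.

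The loss is a weighted classification loss, and its Bayes rule thresholds the local false discovery rate \citep{SunCai2007}. In sparse parametric models, \citet{Bogdan2011} and \citet{Neuvial2012} showed that the ratio of the risk of suitably tuned FDR thresholding to the Bayes risk tends to one. The closest work concerns the support line procedure of \citet{Soloff2024}, which minimizes an estimate of the loss. They obtained its asymptotic regret for a fixed smooth decreasing density. For a general two-groups model, \citet[Theorem 5]{Wadekar2026} bounded its regret against the best fixed threshold. In our units their bound is $\sqrt{2\pi m}+2(1+\lambda)m\,\E|\hat\pi_0-\pi_0|$, where $\hat\pi_0$ estimates the proportion $\pi_0$ of true nulls. \citet{Hao2026} consider the same costs in online testing, with a benchmark that makes no errors. To our knowledge, neither the distribution-free minimax regret nor a procedure attaining its leading constant was known.

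We find both, for fixed $\lambda$, when the null p-values are independent uniforms that are independent of the rest. With at most $k\le m/3$ alternatives and $k\to\infty$, the minimax regret is asymptotic to
\[
\sqrt{\frac{2(1+\lambda)k}{\pi}}\quad\text{if } k\ll m^{2/3},
\qquad\qquad
\frac{1+\lambda}{16\lambda}\,\frac{k^2}{m}\quad\text{if } m^{2/3}\ll k\ll m,
\]
and we also obtain its constant when $k$ is proportional to $m$. For $k$ of order $m^{2/3}$ we obtain only the order of magnitude. In the first regime the optimal procedure does not need $k$. No preset scaling function attains even the right order there, and the support line procedure at level $1/(1+\lambda)$ misses the constant by a factor of at least $\sqrt2$.

Our construction adapts an idea of \citet{Cover1965}, who turned a stable function of a binary sequence into a prediction rule by completing the sequence at random; see \citet{Rakhlin2016}. Cover's predictor sees each label after predicting it, whereas an MCP never sees a label. We show that the known null law can replace the labels, provided that the p-values are completed by draws of density $1+\lambda$. To match the benchmark we then add Gaussian noise of variance $\lambda^2-1$ per expected null p-value. Perturbing a criterion before optimizing it goes back to \citet{Hannan1957}.

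Section~\ref{sec:crit} defines the criterion, states the main results and treats preset scaling functions. Section~\ref{sec:sparse} gives the result for general families of rules and then the particular case of a common threshold. Section~\ref{sec:dense} calculates the regret when the alternatives are numerous.

\section{Optimality of MCPs in hindsight}\label{sec:crit}
\subsection{The regret criterion}
Fix $\lambda\ge1$. The letter $C$ denotes positive constants that depend only on $\lambda$. A \emph{configuration} consists of a partition of $\{1,\dots,m\}$ into a set $I_0$ of $m_0$ true nulls and a set $I_1$ of $m_1$ alternatives, and of a law for $p=(p_1,\dots,p_m)\in[0,1]^m$. We always assume that
\begin{center}
$(p_i)_{i\in I_0}$ are i.i.d.\ uniform on $[0,1]$ and independent of $(p_i)_{i\in I_1}$.
\end{center}
The joint law of $(p_i)_{i\in I_1}$ is arbitrary.

A procedure is a measurable map $\delta:[0,1]^m\to[0,1]^m$, where $\delta_i(p)$ is the probability of rejecting hypothesis $i$. Put $y_i=1$ for $i\in I_1$ and $y_i=-\lambda$ for $i\in I_0$. The gain of $\delta$ and the best gain in hindsight are
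\[
G(\delta)=\sum_{i=1}^m y_i\delta_i(p),\qquad
G^*=\max_{t\ge0}\sum_{i=1}^m y_i\one\{p_i<t\}\ \ge 0 .
\]
Thus $\E G(\delta)=\E[\TP]-\lambda\E[\FP]$. On every dataset, $G^*$ is at least the gain of every step-up or step-down procedure, even if its critical values are selected with knowledge of $p$ and $I_0$. The \emph{regret} of $\delta$ is $\E[G^*-G(\delta)]$. It never exceeds $\lambda m$, and it is nonnegative when $m_1=0$. The minimax regret is
\[
\cR(m,k)=\inf_\delta\ \sup_{m_1\le k}\ \E[G^*-G(\delta)],
\]
where the supremum runs over configurations.

Write $r(x)=(1+x)^{1/3}\log^{2/3}(e+x)$. For $0<\kappa\le1/3$ define
\begin{equation}\label{eq:psi}
\psi(\kappa)=\max_{1-\kappa\le\theta\le1}\ (1-\theta)\,
\frac{\sqrt{\lambda\theta}-\sqrt{(1+\lambda)(1-\kappa)-\theta}}
{\sqrt{\lambda\theta}+\sqrt{(1+\lambda)(1-\kappa)-\theta}} .
\end{equation}
We check in Section~\ref{sec:dense} that $\psi(\kappa)$ is of order $\kappa^2$, and that $\psi(\kappa)\sim(1+\lambda)\kappa^2/(16\lambda)$ as $\kappa\to0$.

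\begin{theorem}\label{thm:main}
For all integers $1\le k\le m/3$,
\begin{align}
\Bigl|\cR(m,k)-\sqrt{2(1+\lambda)k/\pi}\Bigr|&\le C\bigl(r(k)+k^2/m\bigr),\label{eq:sparse}\\
\bigl|\cR(m,k)-m\,\psi(k/m)\bigr|&\le C\sqrt k.\label{eq:dense}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:adapt}
There is a randomized procedure $\delta^*$, depending only on $m$ and $\lambda$, that rejects all p-values below a cutoff and satisfies, in every configuration,
\[
\E[G^*-G(\delta^*)]\le\sqrt{2(1+\lambda)m_1/\pi}+C\bigl(r(m_1)+m_1^2/m\bigr).
\]
\end{theorem}

The remainder in \eqref{eq:sparse} is negligible if $k\to\infty$ and $k=o(m^{2/3})$. The remainder in \eqref{eq:dense} is negligible if $k/m^{2/3}\to\infty$. Since $\cR(m,k)$ is nondecreasing in $k$, it follows that $\cR(m,k)$ is of order $\sqrt k+k^2/m$ for all large $k\le m/3$. So $\delta^*$ has the optimal order throughout this range, and the optimal constant in the first regime.

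\subsection{Choice of a scaling function}
Call $\delta$ \emph{monotone} if each $\delta_i$ is nonincreasing in each p-value. Step-up and step-down procedures with preset nondecreasing critical values are monotone. The next result therefore covers every scaling function and level, even when they are tuned to $m$, $k$ and $\lambda$.

\begin{proposition}\label{prop:mono}
If $1\le k\le m/3$, every monotone procedure has worst-case regret at least $(2-\sqrt3)k$ over the configurations with $m_1\le k$.
\end{proposition}

\begin{proof}
Let $M\ge0$ be the worst-case regret; we may assume $M<k$. For a set $S$ of size $k$ and $i\in S$, consider $\E\delta_i$ when $p_i=u$, the other p-values in $S$ are $0$, and those outside $S$ are independent uniforms. Let $f(u)$ be its average over all pairs $(S,i)$.

First put $k-1$ alternatives at $0$. Then $G^*=k-1$, so the regret is at least $\lambda\E[\FP]$. Averaging over their positions gives
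\[
M\ge\lambda(m-k+1)\int_0^1f(u)\,du .
\]
Next put $k$ alternatives at $u$. Then $\E G^*\ge k-\lambda(m-k)u$. By monotonicity, the average of $\E[\TP]$ over their positions is at most $kf(u)$. Hence $kf(u)\ge k-M-\lambda(m-k)u$. Integrate this over $0\le u\le (k-M)/(\lambda(m-k))$, which is a subinterval of $[0,1]$. We obtain $M\ge(k-M)^2/(2k)$, and so $M\ge(2-\sqrt3)k$.
\end{proof}

\section{Asymptotically minimax procedure}\label{sec:sparse}
\subsection{General results}
Let $1/m\le\tau\le1/(1+\lambda)$, and let $\cC\subset[0,\tau]^m$ be a finite set that contains $0$. Each $c\in\cC$ stands for the rule that rejects hypothesis $i$ when $p_i<c_i$. The thresholds may depend on $i$, for instance through weights, groups or fixed covariates. The best gain in hindsight within the family is
\[
G_\cC=\max_{c\in\cC}\sum_i y_i\one\{p_i<c_i\}.
\]
With independent standard Brownian motions $B_1,\dots,B_m$, put
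\[
Z(c)=\sum_iB_i(c_i),\qquad w(\cC)=\E\max_{c\in\cC}Z(c).
\]
We call $w(\cC)$ the Gaussian width of the family. Remainders will be expressed through
\[
v=m\tau,\qquad \ell=1+\log|\cC|,\qquad \eta=v^{1/3}\ell^{2/3}+v\tau .
\]

To define the procedure, set for $x\in[0,1]^m$
\begin{equation}\label{eq:Phi}
\Phi(x)=\E_Z\max_{c\in\cC}\Bigl\{\sum_i\bigl(\one\{x_i<c_i\}-(1+\lambda)c_i\bigr)+\sqrt{\lambda^2-1}\,Z(c)\Bigr\}.
\end{equation}
Let $q_1,\dots,q_m$ be independent artificial p-values, uniform on $[0,1/(1+\lambda)]$, and put
\begin{equation}\label{eq:delta}
\delta^\cC_i(p)=\E_q\bigl[\Phi(p_1,\dots,p_{i-1},p_i,q_{i+1},\dots,q_m)-\Phi(p_1,\dots,p_{i-1},1,q_{i+1},\dots,q_m)\bigr].
\end{equation}
Moving the $i$th argument from $1$ to $p_i$ raises each expression in braces in \eqref{eq:Phi} by $\one\{p_i<c_i\}$. Hence $0\le\delta_i^\cC\le\one\{p_i<\tau\}$, and $\delta^\cC$ is a procedure. It is online, in the sense that decision $i$ uses only $p_1,\dots,p_i$.

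\begin{theorem}\label{thm:general}
\textup{(a)} In every configuration,
\[
\E[G_\cC-G(\delta^\cC)]\le\sqrt{\lambda(1+\lambda)}\;w(\cC)+C\eta+(1+\lambda)m_1\tau .
\]
\textup{(b)} If $k\ge\lambda v+v^{2/3}$, then for every procedure $\delta$,
\[
\sup_{m_1\le k}\E[G_\cC-G(\delta)]\ge\sqrt{\lambda(1+\lambda)}\;w(\cC)-C\eta .
\]
This remains true if $\delta_i$ may also use the labels $y_j$, $j\ne i$.
\end{theorem}

So, when the remainders are negligible, neither the later p-values nor the truth about all the other hypotheses improves the worst case to first order. The proof uses three lemmas. The first is the analogue of Cover's identity. Write
\[
\bar\delta^\cC_i=\int_0^1\delta_i^\cC(p_1,\dots,p_{i-1},u)\,du\ \in[0,\tau].
\]
For $i\in I_0$, this is the conditional expectation of $\delta_i^\cC$ given all the other p-values.

\begin{lemma}\label{lem:identity}
For every $p\in[0,1]^m$,
\[
\sum_i\bigl(\delta^\cC_i-(1+\lambda)\bar\delta^\cC_i\bigr)=\Phi(p)-\E\Phi(q).
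\]
\end{lemma}

\begin{proof}
Let $M_i=\E_q\Phi(p_1,\dots,p_i,q_{i+1},\dots,q_m)$, and let $M_i'$ be the same quantity with $p_i$ replaced by $1$. Then $M_i=M_i'+\delta_i^\cC$. Replace $p_i$ by $q_i$ and average. Since $q_i$ has density $1+\lambda$ on $[0,\tau]$ and $\delta_i^\cC$ vanishes for $p_i\ge\tau$, we get $M_{i-1}=M_i'+(1+\lambda)\bar\delta_i^\cC$. Subtract and sum over $i$.
\end{proof}

The second lemma is Lindeberg's replacement argument for a smoothed maximum, as in \citet{Chatterjee2005}.

\begin{lemma}\label{lem:gauss}
Let $(\zeta_i,x_i)_{i\le m}$ be i.i.d.\ with $|\zeta_i|\le\lambda$ and $x_i\in[0,1]$. Suppose that $\sigma^2\le\lambda(1+\lambda)$ and that, for $0\le t\le\tau$,
\[
\Pro(x_1<t)\le(1+\lambda)t,\qquad
\bigl|\E[\zeta_1^2\one\{x_1<t\}]-\sigma^2t\bigr|\le\lambda^2(1+\lambda)\tau^2 .
\]
Let $W(c)$ be $\sum_i\zeta_i\one\{x_i<c_i\}$ minus its expectation. Then, for every $g\in\mathbb R^\cC$,
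\[
\Bigl|\E\max_{c}\{g(c)+W(c)\}-\E\max_c\{g(c)+\sigma Z(c)\}\Bigr|\le C\eta .
\]
\end{lemma}

\begin{proof}
For $\beta>0$ let $F(z)=\beta^{-1}\log\sum_ce^{\beta z_c}$. Then $0\le F(z)-\max_cz_c\le\ell/\beta$. Direct differentiation shows that the absolute values of the second partial derivatives of $F$ sum to at most $2\beta$, and those of the third to at most $6\beta^2$.

Let $\xi_i\in\mathbb R^\cC$ be the $i$th centered summand of $W$, and let $\xi_i'=(\sigma B_i(c_i))_{c\in\cC}$, taken independent of $W$. The covariance of the coordinates $c$ and $d$ of $\xi_i$ is $\E[\zeta_i^2\one\{x_i<c_i\wedge d_i\}]$ minus a product of two means, each at most $C\tau$ in absolute value. So the covariance matrices of $\xi_i$ and $\xi_i'$ differ entrywise by at most $C\tau^2$. Also $\E\|\xi_i\|_\infty^3\le C\tau$ and $\E\|\xi_i'\|_\infty^3\le C\tau^{3/2}$.

Replace the $\xi_i$ by the $\xi_i'$ one at a time. By Taylor's formula, each replacement changes the expectation of $F$ by at most $C(\beta\tau^2+\beta^2\tau)$. The difference in the statement is therefore at most $\ell/\beta+C(\beta v\tau+\beta^2v)$. Use $\beta v\tau\le v\tau+\beta^2v$ and take $\beta=(\ell/v)^{1/3}$.
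\end{proof}

The third lemma explains the amount of noise in \eqref{eq:Phi}. The fluctuations of the null p-values enter the observed counts with coefficient $1$ and the gain with coefficient $-\lambda$. The added noise makes up the difference between the two variances.

\begin{lemma}\label{lem:Phi}
We have
\begin{equation}\label{eq:cost}
\E\Phi(q)\le\sqrt{\lambda(1+\lambda)}\;w(\cC)+C\eta
\end{equation}
and, in every configuration,
\begin{equation}\label{eq:bench}
\E\Phi(p)\ge\E G_\cC-C\eta-(1+\lambda)m_1\tau .
\end{equation}
\end{lemma}

\begin{proof}
Let $Z'$ be an independent copy of $Z$. Condition on $Z$ and apply Lemma~\ref{lem:gauss} with $\zeta_i=1$, $x_i=q_i$ and $\sigma^2=1+\lambda$. It shows that $\E\Phi(q)$ is within $C\eta$ of the expected maximum of $\sqrt{\lambda^2-1}\,Z+\sqrt{1+\lambda}\,Z'$. This process has the law of $\sqrt{\lambda(1+\lambda)}\,Z$, which proves \eqref{eq:cost}.

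For \eqref{eq:bench}, condition on $(p_i)_{i\in I_1}$. Let $x_i=p_i$ for $i\in I_0$, and let $x_i$ be new independent uniforms for $i\in I_1$. Put
\[
W(c)=\sum_{i=1}^m(\one\{x_i<c_i\}-c_i),\qquad
g(c)=\sum_{i\in I_1}\one\{p_i<c_i\}-\lambda\sum_{i=1}^mc_i,
\]
and $Q=\#\{i\in I_1:x_i<\tau\}$, so that $\E Q=m_1\tau$. For every $c\in\cC$,
\begin{align*}
\sum_i\bigl(\one\{p_i<c_i\}-(1+\lambda)c_i\bigr)&\ge g(c)+W(c)-Q,\\
\sum_iy_i\one\{p_i<c_i\}&\le g(c)-\lambda W(c)+\lambda Q .
\end{align*}
Apply Lemma~\ref{lem:gauss} once with $\zeta_i=1$, conditionally on $Z$, and once with $\zeta_i=-\lambda$. Both $\E\max(g+W+\sqrt{\lambda^2-1}\,Z)$ and $\E\max(g-\lambda W)$ are then within $C\eta$ of $\E\max(g+\lambda Z)$. This gives \eqref{eq:bench}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(a) We have $\E\delta_i^\cC=\E\bar\delta_i^\cC$ for $i\in I_0$, and $\bar\delta_i^\cC\ge0$ for all $i$. By Lemma~\ref{lem:identity},
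\[
\E G(\delta^\cC)=\E\sum_i\delta_i^\cC-(1+\lambda)\,\E\sum_{i\in I_0}\bar\delta_i^\cC\ge\E\Phi(p)-\E\Phi(q).
\]
Now apply Lemma~\ref{lem:Phi}.

(b) Let each hypothesis independently be an alternative with probability $\varepsilon=\lambda\tau/(1+\lambda\tau)$. Give the alternatives independent p-values, uniform on $[0,\tau)$. Conditionally on $I_1$, this is a configuration. In all these configurations a p-value of at least $\tau$ belongs to a true null, so we may assume that $\delta_i=0$ when $p_i\ge\tau$.

Since $\varepsilon/\tau=\lambda(1-\varepsilon)$, we have $\E[y_i\mid p_i]=0$ on $\{p_i<\tau\}$. The pairs $(y_i,p_i)$ are independent, so $\E G(\delta)=0$, even if $\delta_i$ uses the other labels. For $t\le\tau$,
\[
\Pro(p_i<t)=(1-\varepsilon)(1+\lambda)t,\qquad
\E[y_i^2\one\{p_i<t\}]=(1-\varepsilon)\lambda(1+\lambda)t .
\]
Lemma~\ref{lem:gauss} with $(\zeta_i,x_i)=(y_i,p_i)$ and $g=0$ now gives
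\[
\E[G_\cC-G(\delta)]\ge\sqrt{\lambda(1+\lambda)}\;w(\cC)-C\eta .
\]

It remains to discard the event $\{m_1>k\}$. Given $I_1$, the expectation of $G_\cC-G(\delta)$ is at most $m_1+\lambda v$. Let $T=m_1-\E m_1$. Since $\E m_1\le\lambda v$ and $v\ge1$, we have $\E T^4\le Cv^2$. The event therefore contributes at most
\[
\E\bigl[(T+2\lambda v)\one\{T>v^{2/3}\}\bigr]\le\bigl(v^{-2}+2\lambda v^{-5/3}\bigr)\E T^4\le Cv^{1/3}\le C\eta .
\]
The event $\{m_1\le k\}$ contributes at most the supremum in (b), because that supremum is nonnegative (take $m_1=0$ and recall that $0\in\cC$).
\end{proof}

\subsection{The particular case of a common threshold}
Let $\bar v=\lfloor m/(1+\lambda)\rfloor$. For an integer $1\le v\le\bar v$, take $\tau=v/m$ and
\[
\cC_v=\{(j/m,\dots,j/m):j=0,\dots,v\}.
\]
Write $\Phi_v$, $\delta^v$ and $\bar\delta^v$ for the corresponding objects. For $v=0$ we set them, and $G_{\cC_0}$, equal to zero. Note that $\Phi_v$ is nonnegative and nondecreasing in $v$, and that $\eta\le C(r(v)+v^2/m)$.

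On $\cC_v$, the process $Z$ is a random walk $(Z_j)$ with standard normal steps. The formula $\E\max_{0\le j\le v}Z_j=\sum_{j=1}^v\E[\max(Z_j,0)]/j$ of \citet{Kac1954} gives $w(\cC_v)=\sum_{j=1}^v(2\pi j)^{-1/2}$. Hence
\begin{equation}\label{eq:kac}
\sqrt{2v/\pi}-1\le w(\cC_v)\le\sqrt{2v/\pi}.
\end{equation}

\begin{proof}[Proof of the lower bound in \eqref{eq:sparse}]
Take $v=\lfloor(k-k^{2/3})/\lambda\rfloor$. Then $v\le\bar v$ and $\lambda v+v^{2/3}\le k$. If $v=0$, then $k\le C$ and there is nothing to prove. Otherwise use $G^*\ge G_{\cC_v}$, Theorem~\ref{thm:general}(b), \eqref{eq:kac} and $\sqrt{\lambda v}\ge\sqrt k-Ck^{1/3}$.
\end{proof}

The upper bound in \eqref{eq:sparse} follows from Theorem~\ref{thm:adapt}, which we prove next. The value of $v$ must now be selected from the same data, and the selection must depend little on any single p-value. Let $N_j=\#\{i:p_i<j/m\}$ and
\[
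K=\max_{0\le j\le m}\bigl(N_j-j-j^{2/3}\bigr)\ge0,\qquad X=(1+K/\lambda)^{1/3}+5 .
\]
For integers $h\ge1$ put $\omega_h=\max(1-|X-h|,0)$ and $v_h=\min(h^3,\bar v)$. The weights $\omega_h$ sum to one. Define
\[
\delta^\circ=\sum_h\omega_h\,\delta^{v_h}.
\]
Finally, let $\delta_i^*$ be the average of $\delta_i^\circ$ over the $m!$ orders in which the hypotheses can be processed. To carry out $\delta^*$, draw one uniform variable $U$ and reject $\{i:\delta_i^*>U\}$.

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
\emph{Step 1: $\delta^*$ uses a cutoff.}
We show that $p_i\le p_l$ implies $\delta_i^*\ge\delta_l^*$. The weights do not depend on the order, so we may fix $v$. The function $\Phi_v$ is symmetric and nonincreasing in each argument. Let $F_n(S)$ be its expected value when its arguments are $(p_j)_{j\in S}$, $n$ artificial p-values, and ones in the remaining places. If $S$ is the set of predecessors of $i$, then $\delta_i^v=F_n(S\cup\{i\})-F_n(S)$ with $n=m-|S|-1$. Compare this with $\delta_l^v$ for the order in which $i$ and $l$ are exchanged. Whether or not $l\in S$, the difference equals $F_n(S'\cup\{i\})-F_n(S'\cup\{l\})\ge0$, where $S'=S\setminus\{l\}$. Averaging over the orders proves the claim.

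\emph{Step 2: reductions.}
It suffices to prove the regret bound for $\delta^\circ$, since it then holds for every order. Condition on $(p_i)_{i\in I_1}$. Let $J=4(m_1+1)$ and $\rho=m_1/m$. If $J>\bar v$, then $m<(1+\lambda)J$, and the regret is at most $\lambda m\le CJ^2/m$, which is enough. So assume $J\le\bar v$. In particular $\rho\le1/8$.

Write $N_j=A_j+V_j$, where $A_j$ counts alternatives and $V_j$ counts true nulls. The $A_j$ are now fixed, and $V_j$ is binomial with mean $(1-\rho)j$. Put
\[
D=\max_{0\le j\le m}\bigl(|V_j-(1-\rho)j|-j^{2/3}\bigr)\ge0 .
\]
For $j\ge1$ the sixteenth central moment of $V_j$ is at most $Cj^8$. Therefore
\begin{equation}\label{eq:D}
\E D^2\le\sum_{j=1}^mj^{-28/3}\,\E|V_j-(1-\rho)j|^{16}\le C,
\qquad\text{and also}\qquad K\le m_1+D .
\end{equation}
Apply Lemma~\ref{lem:identity} to each $v_h$, and drop the nonnegative terms $\bar\delta^{v_h}_i$ with $i\in I_1$. This gives
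\begin{equation}\label{eq:three}
G(\delta^\circ)\ge\sum_h\omega_h\Phi_{v_h}(p)-\sum_h\omega_h\,\E\Phi_{v_h}(q)
-(1+\lambda)\sum_{i\in I_0}\sum_h\omega_h\bigl(\delta_i^{v_h}-\bar\delta_i^{v_h}\bigr).
\end{equation}
We bound the expectations of the three terms, starting with the last.

\emph{Step 3: the effect of selecting $v$.}
Fix $i\in I_0$. Let $K'$, $X'$ and $\omega_h'$ be computed with $p_i$ replaced by $1$. They depend only on the other p-values, so $\E[\omega_h'(\delta_i^{v_h}-\bar\delta_i^{v_h})]=0$. From $K'\le K\le K'+1$ and $X'\ge6$ we get
\[
|\omega_h-\omega_h'|\le X-X'\le\tfrac13(X'-5)^{-2}\le\tfrac13 .
\]
Moreover, $\omega_h\ne\omega_h'$ is possible only for the at most three integers $h$ in $(X'-1,X'+2)$. Given the other p-values, $|\delta_i^{v_h}-\bar\delta_i^{v_h}|$ has expectation at most $2\bar\delta_i^{v_h}\le2h^3/m$. Hence
\[
\E\sum_h\omega_h\bigl(\delta_i^{v_h}-\bar\delta_i^{v_h}\bigr)\le\frac2m\,\E\frac{(X'+2)^3}{(X'-5)^2}\le\frac Cm\,\E X .
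\]
By \eqref{eq:D}, the sum over $i\in I_0$ is at most $C(1+m_1)^{1/3}$.

\emph{Step 4: the second term.}
If $\omega_h>0$, then $v_h\le(X+1)^3\le K/\lambda+C(1+K)^{2/3}$. By \eqref{eq:cost} and \eqref{eq:kac},
\[
\sum_h\omega_h\,\E\Phi_{v_h}(q)\le\sqrt{2(1+\lambda)K/\pi}+C\bigl(r(K)+K^2/m\bigr).
\]
Use \eqref{eq:D} and $r(m_1+D)\le(1+D)r(m_1)$. The expectation of the right side is at most
\[
\sqrt{2(1+\lambda)m_1/\pi}+C\bigl(r(m_1)+m_1^2/m\bigr).
\]

\emph{Step 5: locating the best cutoff.}
Let $n$ be the largest $j\in\{0,\dots,J\}$ such that
\[
A_j\ge\lambda(j-j^{2/3})+\rho j .
\]
It depends only on the alternatives. For $n<j\le J$, the bound $V_j\ge(1-\rho)j-j^{2/3}-D$ gives
\[
A_j-\lambda V_j\le(1+\lambda)\rho J+\lambda D .
\]
A cutoff $t>J/m$ has gain at most $m_1-V_J\le J^{2/3}-J/2+D\le1+D$. A cutoff $t\in((j-1)/m,j/m]$ has gain at most $A_j-\lambda V_j+\lambda(V_j-V_{j-1})$. Since $\E e^{V_j-V_{j-1}}\le e^{e-1}$, Jensen's inequality gives $\E\max_{1\le j\le J}(V_j-V_{j-1})\le\log J+2$. Together these bounds yield
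\begin{equation}\label{eq:local}
\E G^*\le\E G_{\cC_n}+C\bigl(r(m_1)+m_1^2/m\bigr).
\end{equation}

\emph{Step 6: the first term.}
We claim that
\begin{equation}\label{eq:first}
\E\sum_h\omega_h\Phi_{v_h}(p)\ge\E\Phi_n(p)-C .
\end{equation}
This is clear if $n=0$, so let $n\ge1$. On the event $\{D\le n^{2/3}\}$,
\[
K\ge A_n+V_n-n-n^{2/3}\ge\lambda n-(\lambda+3)n^{2/3}\ge\lambda n^{2/3}(n^{1/3}-4).
\]
It follows that $X\ge n^{1/3}+1$. Every $h$ with $\omega_h>0$ then has $v_h\ge n$, so that $\sum_h\omega_h\Phi_{v_h}(p)\ge\Phi_n(p)$.

For the complementary event, note first that $A_n\le Cn$. Indeed, if $n=J$ then $A_n\le m_1\le n$, and otherwise $A_n\le A_{n+1}<(\lambda+1)(n+1)$ by the maximality of $n$. Also $V_j-(1+\lambda)j\le D$ for all $j$. By \eqref{eq:Phi} and \eqref{eq:kac}, $\Phi_n(p)\le Cn+D$. Hence
\[
\E\bigl[\Phi_n(p)\one\{D>n^{2/3}\}\bigr]\le\E[CD^{3/2}+D]\le C .
\]
Since every $\Phi_v$ is nonnegative, \eqref{eq:first} follows.

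Combine \eqref{eq:first} with \eqref{eq:bench} for $\cC_n$ and with \eqref{eq:local}, recalling that $n\le J$. The first term of \eqref{eq:three} has expectation at least $\E G^*-C(r(m_1)+m_1^2/m)$. With Steps 3 and 4, this proves the theorem.
\end{proof}

\subsection{Comparison with the support line procedure}
The support line procedure at level $1/(1+\lambda)$ rejects the p-values $p_i\le\hat t$, where $\hat t$ maximizes the estimated gain
\[
L(t)=\#\{i:p_i\le t\}-(1+\lambda)mt
\]
over $[0,1]$ \citep{Soloff2024}. It is the natural competitor of $\delta^*$. However, it is drawn towards cutoffs below which the true nulls happen to be numerous, and this affects the leading constant.

\begin{proposition}
For $1\le k\le m/3$, there is a configuration with $m_1=k$ in which this procedure has regret at least $2\sqrt{2\lambda k/\pi}-C(r(k)+k^2/m)$.
\end{proposition}

The ratio of this leading term to the one in \eqref{eq:sparse} is $2\sqrt{\lambda/(1+\lambda)}\ge\sqrt2$.

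\begin{proof}
Put the alternatives at $i/(\lambda m)$ for $i=1,\dots,k$, and let $v=\lfloor k/\lambda\rfloor$. The regret is nonnegative, so we may assume $v\ge1$. The number $A(t)$ of alternatives in $[0,t]$ is at most $\lambda mt$. The gain from rejecting $[0,t]$ equals $(1+\lambda)(A(t)-\lambda mt)-\lambda L(t)$. Hence the procedure gains at most $-\lambda\max_tL(t)$.

For $j\le v$ we have $A_j\ge\lambda j-1$, so
\[
\max_tL(t)\ge\max_{j\le v}(V_j-j)-1,\qquad G^*\ge\lambda\max_{j\le v}(j-V_j)-1 .
\]
Take $W$ and $Q$ as in the proof of Lemma~\ref{lem:Phi}, for the family $\cC_v$. Then $W_j-Q\le V_j-j\le W_j$. By Lemma~\ref{lem:gauss} with $\zeta_i=1$ and with $\zeta_i=-1$, and by \eqref{eq:kac}, each of the two maxima over $j$ has expectation at least $\sqrt{2v/\pi}-C(r(k)+k^2/m)$. The result follows.
\end{proof}

\section{Calculation of the regret when the alternatives are numerous}\label{sec:dense}
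An alternative with a uniform p-value cannot be told from a true null, so $m_0$ is not identifiable \citep[see][]{Genovese2004}. For $k\gg m^{2/3}$ this is the main source of regret. In this section we calculate its cost and prove \eqref{eq:dense}.

Let $\kappa=k/m\le1/3$. For $\theta\in[1-\kappa,1]$ put
\[
a=(1+\lambda)(1-\kappa)-\theta,\qquad b=\lambda\theta,\qquad
\mu=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}=\frac{(1+\lambda)\bigl(\kappa-(1-\theta)\bigr)}{(\sqrt a+\sqrt b)^2}.
\]
Then $1/3\le a\le b$ and $\psi(\kappa)=\max_\theta(1-\theta)\mu$. The last denominator lies in $[2\lambda/3,4\lambda]$ and equals $4\lambda+O(\kappa)$. Thus $\psi(\kappa)$ is of order $\kappa^2$, and $\psi(\kappa)\sim(1+\lambda)\kappa^2/(16\lambda)$ as $\kappa\to0$. Comparison with $\theta=1-\kappa/2$ shows that a maximizer satisfies $(1-\theta)(\kappa-(1-\theta))\ge\kappa^2/24$, and hence
\begin{equation}\label{eq:interior}
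0<1-\theta\le23\kappa/24 .
\end{equation}
Finally, since $x+ab/x\ge2\sqrt{ab}$,
\begin{equation}\label{eq:amgm}
(x-a)(b-x)\le\mu\,(b-a)\,x\quad\text{for }x>0,\quad\text{with equality at }x=\sqrt{ab}.
\end{equation}

The procedure is a support line procedure with a random slope, and it uses $k$. Let $\tau=k/(\lambda(m-k))\le1/2$ and $N(t)=\#\{i:p_i\le t\}$. Estimate the proportion of true nulls by
\[
\hat\theta=\max\Bigl\{1-\kappa,\ \inf_{0\le t\le\tau}\frac{1-N(t)/m}{1-t}\Bigr\}.
\]
This is a truncated infimum of estimators of the type used by \citet{Storey2002}. Compute $a$, $b$ and $\mu$ at $\hat\theta$. Draw $U$ uniformly from $(0,1)$ and put
\[
Y=\frac{bU}{U+\mu},\qquad H(t)=\frac{N(t)}m-\hat\theta t .
\]
Reject the p-values $p_i\le\hat t$, where $\hat t$ is the largest maximizer of $H(t)-Yt$ on $[0,\tau]$.

\begin{proof}[Proof of the upper bound in \eqref{eq:dense}]
Let $V(t)$ count the null p-values in $[0,t]$, and put $\Delta=\sup_{t\le\tau}|V(t)-m_0t|$. Doob's inequality for the martingale $(V(t)-m_0t)/(1-t)$ gives $\E\Delta\le C\sqrt k$. Rejecting $[0,t]$ with $t>\tau$ gains at most $k-\lambda V(\tau)\le\lambda\Delta$. Rejecting only the p-values equal to $0$ has nonnegative gain almost surely. So $G^*$ exceeds the best gain among the sets $[0,t]$, $t\le\tau$, by at most $\lambda\Delta$.

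For $t\le\tau$ we have $m-N(t)\ge m_0(1-t)-\Delta$, and therefore $\hat\theta\ge(m_0-2\Delta)/m$. Thus $z_0=(1+\lambda)m_0/m-\hat\theta$ lies in $[a,b+C\Delta/m]$. Let $z=\min(z_0,b)\in[a,b]$. The gain from rejecting $[0,t]$ is
\[
N(t)-(1+\lambda)V(t)=m\bigl(H(t)-z_0t\bigr)-(1+\lambda)\bigl(V(t)-m_0t\bigr),
\]
which is within $C\Delta$ of $m(H(t)-zt)$. It is therefore enough to prove that, for fixed data,
\begin{equation}\label{eq:slope}
\max_{t\le\tau}\bigl(H(t)-zt\bigr)-\E_U\bigl[H(\hat t)-z\hat t\,\bigr]\le\psi(\kappa).
\end{equation}

The least concave majorant of $H$ on $[0,\tau]$ has finitely many linear pieces, with lengths $d_j$ and decreasing slopes $x_j$. It agrees with $H$ at the endpoints of these pieces. The interval $[0,\hat t\,]$ consists of the pieces with $x_j\ge Y$. So the left side of \eqref{eq:slope} equals $\sum_jd_j\,\varphi(x_j)$, where
\[
\varphi(x)=(x-z)_+\Pro_U(Y>x)+(z-x)_+\Pro_U(Y\le x).
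\]
We claim that $\varphi(x)\le\mu x_+$. Since $0<Y\le b$, the function $\varphi$ vanishes outside $(0,b)$. On $(0,b)$ we have $\Pro_U(Y\le x)=\min\{1,\mu x/(b-x)\}$. For $x\le z$, this gives the claim at once. For $z<x<b$, it gives
\[
\varphi(x)\le(x-a)\Bigl(1-\frac{\mu x}{b-x}\Bigr)_+\le\mu x
\]
by \eqref{eq:amgm}. Hence
\[
\sum_jd_j\,\varphi(x_j)\le\mu\bigl(\max_tH(t)-H(0)\bigr)\le\mu\max_tH(t).
\]
If $\hat\theta=1-\kappa$, then $\mu=0$. Otherwise the definition of $\hat\theta$ gives $H\le1-\hat\theta$ on $[0,\tau]$. In both cases \eqref{eq:slope} holds.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:dense}]
If $k<\sqrt m$, then $m\psi(\kappa)\le C$ and there is nothing to prove. Assume $k\ge\sqrt m$. Let $\theta$ attain the maximum in \eqref{eq:psi}, and put $x=\sqrt{ab}$ and $u=(1-\theta)/x$. By \eqref{eq:interior} and $a\ge1/3$, we have $a<x<b$ and $0<u\le1$.

Consider two models with independent hypotheses. In both, a hypothesis is a \emph{visible} alternative with probability $1-\theta$, and its p-value is then uniform on $[0,u]$. In the first model all other hypotheses are true nulls. In the second, a hypothesis is a true null with probability $1-\kappa$. With the remaining probability $\theta-(1-\kappa)$ it is a \emph{hidden} alternative, with a p-value uniform on $[0,1]$. The law of $p$ is the same in the two models.

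In the first model, the measure $\E[y_i\one\{p_i\in\cdot\}]$ has density $x-b$ on $[0,u]$ and $-b$ elsewhere. In the second, it has density $x-a$ on $[0,u]$ and $-a$ elsewhere. For a procedure $\delta$, let
\[
\Lambda=\sum_i\E\int_0^u\delta_i(p)\,dp_i,
\]
where the expectation is over the other p-values. This number is the same in both models. Since $G^*\ge0$, the regret in the first model is at least $(b-x)\Lambda$. By comparison with the cutoff $u$, the regret in the second is at least $(x-a)(mu-\Lambda)$. The larger of these two quantities is at least
\[
mu\,\frac{(b-x)(x-a)}{b-a}=m(1-\theta)\mu=m\psi(\kappa),
\]
where we used the equality case of \eqref{eq:amgm}.

It remains to enforce $m_1\le k$. Let $M\ge0$ be the worst-case regret of $\delta$ over $m_1\le k$. In either model, condition on the types of the hypotheses. If at most $k$ alternatives are visible, relabel $(m_1-k)_+$ hidden alternatives as true nulls. This produces a configuration with at most $k$ alternatives and the same law of $p$, and it changes any gain by at most $(1+\lambda)(m_1-k)_+$. Since $m_1$ is binomial with mean at most $k$, we have $\E(m_1-k)_+\le\sqrt k$. By \eqref{eq:interior} and Chernoff's bound, more than $k$ alternatives are visible with probability at most $e^{-k/C}$. Therefore
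\[
m\psi(\kappa)\le M+2(1+\lambda)\sqrt k+\lambda me^{-k/C}\le M+C\sqrt k ,
\]
because $m\le k^2$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}
Once a false discovery has a fixed price, the cost of not knowing where to cut the list of p-values can be calculated. With independent uniform nulls and at most $k$ arbitrary alternatives independent of them, it is asymptotic to $\sqrt{2(1+\lambda)k/\pi}$ for $1\ll k\ll m^{2/3}$, and to $m\psi(k/m)$ for $m^{2/3}\ll k\le m/3$. In the first regime one procedure attains this value without knowing $k$, while every preset scaling function loses a constant fraction of $k$ in the worst case.

These statements concern the worst case. For a particular smooth alternative, such as a Gaussian shift, other procedures may have smaller regret. We also make no claim that our procedures control the FDR or another scaled error rate. The constant for $k$ of order $m^{2/3}$, and the effect of dependence among the true nulls, remain open.

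\end{document}
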